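# The Minimax Approximation Regret of Budgeted Online Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how small the approximation regret can be in budgeted online influence maximization. Let $n$ be the number of users and $\lambda^\star$ the best ratio of spread to cost. Every policy has worst-case regret $\Omega(n(n+\lambda^\star))$, whatever its running time. We match this bound with an efficient policy, at the exact factor $1-1/e$ and with unknown, correlated costs. Its regret does not depend on the budget, the gaps or the number of edges, and the guarantee holds for any live-edge diffusion. The policy replaces optimism by random markups on the seed prices, so that only a few users are ever tested accurately.

## 1 Introduction

An advertiser who pays influencers must learn how far their messages travel and what they charge. Perrault et al. (2020) model this task as *budgeted online influence maximization* (budgeted OIM). In each round an agent picks a seed set, pays for its members and for the round itself, and observes a cascade. All rounds draw on one budget $B$. The total spread is compared with a fraction $1-1/e-\varepsilon$ of the optimum, and the shortfall is the *approximation regret*.

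For the independent cascade (IC) model on a graph with $n$ nodes and edge set $E$, their bound with the best leading term is

$$
O\left(\log B\left(\sum_{i}\frac{n\lambda^\star+n^2d_i\log^2|E|}{\Delta_{i,\min}}+\lambda^\star n^2|E|\right)\right).\tag{1}
$$

Here $d_i$ is an out-degree, and the gaps $\Delta_{i,\min}$ can be arbitrarily small. The policy behind (1) is not shown to be efficient, and no regret lower bound accompanies it. We ask how much of (1) is necessary. Up to logarithms, the answer is $n(n+\lambda^\star)$.

### 1.1 Related work on IM

Offline influence maximization (IM) was formulated by Kempe et al. (2003), and the factor $1-1/e$ is tied to the hardness of maximum coverage (Feige, 1998). For a monotone submodular $f$ and a modular cost $c$, the randomized *distorted greedy* algorithm of Harshaw et al. (2019, Theorem 9) finds $S$ such that

$$\mathbb E[f(S)-c(S)]\ge(1-1/e)f(S')-c(S')\quad\text{for every }S'.$$

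It builds on the distorted objective of Feldman (2019), and it is the skeleton of our policy. Passing from differences to ratios goes back to Dinkelbach (1967). Perrault et al. (2021) study this passage for submodular functions.

### 1.2 Related work on OIM

Under a cardinality constraint, Wen et al. (2017), Wang and Chen (2017) and Liu et al. (2022) prove regret bounds that grow with the horizon and with the number of edges. Vaswani et al. (2017) dispense with the diffusion model by optimizing a surrogate. The idea of running one learner for each greedy step is due to Streeter and Golovin (2009).

A spare approximation factor can absorb learning errors. Nikolaou and Terzi (2026) use such slack to pay for exploration, and arXiv:2612.26992 uses it to obtain horizon-independent bounds. In our setting, this argument alone does not give the right rate. Write $F^\star$ for the optimum. A reward guarantee of the form

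$$(1-1/e-\varepsilon/2)F^\star-\sqrt{aF^\star}$$

gives regret $O(a/\varepsilon)$. At $\varepsilon=0$, the usual greedy slack $1/e-(1-1/n)^n=\Theta(1/n)$ gives $O(na)$. Our lower bound forces $a=\Omega(n(n+\lambda^\star))$ in the worst case. This route therefore loses a factor $1/\varepsilon$, or a factor $n$ at the exact threshold.

### 1.3 Our contributions

We prove a lower bound of order $n(n+\lambda^\star)$ for all policies (Theorem 1). Its proof is a short argument of the usual hidden-arm type.

Our main result is that this bound is attained efficiently at $\varepsilon=0$, up to logarithms (Theorem 2). Thus a polynomial-time agent can reach the computational threshold $1-1/e$ for essentially the price that an unrestricted agent must pay to reach the factor $1/4$. To our knowledge, these are the first matching bounds for the approximation regret of budgeted OIM with unknown costs.

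## 2 Problem definition

We use the model of Perrault et al. (2020), without their independence assumption on the edges. Logarithms are natural unless a base is shown, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

### 2.1 Budgeted online influence maximization

Let $G=(V,E)$ be a directed graph with $n=|V|\ge2$. Round $t$ has live edges $\mathbf W_t\in\{0,1\}^E$ and costs $\mathbf C_t\in[0,1]^{V\cup\{0\}}$. The pairs $(\mathbf W_t,\mathbf C_t)$ are i.i.d. across rounds, with an unknown and otherwise arbitrary law. An instance is IC if the coordinates of $\mathbf W_t$ are independent.

Let $\sigma_t(S)$ count the nodes reachable from $S$ along live edges. This function is monotone and submodular. Put

$$
\sigma(S)=\mathbb E\sigma_t(S),\qquad c_i=\mathbb EC_{i,t},\qquad c(S)=c_0+\sum_{i\in S}c_i,
$$

and assume that the mean fixed cost $c_0$ is positive.

The agent knows $G$ and $B$. In round $t$ it chooses $S_t$ and spends $C_{0,t}+\sum_{i\in S_t}C_{i,t}$. It observes each of these costs and the state of every edge leaving a reached node. From this *edge level feedback* it can compute $\sigma_t(S)$ for every $S\subseteq S_t$.

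Let $\tau_B$ be the first round in which the cumulative spending exceeds $B$. The value of a policy $\pi$ is

$$F_B(\pi)=\mathbb E\sum_{t<\tau_B}\sigma_t(S_t).$$

### 2.2 Performance metric

Let $F_B^\star$ be the best value when the law is known, and let $\alpha=1-1/e$. The approximation regret is

$$R_{B,\varepsilon}(\pi)=(\alpha-\varepsilon)F_B^\star-F_B(\pi).$$

A policy is *efficient* if its time and memory in round $t$ are polynomial in $n$ and $\log t$.

Fix a maximizer $S^\star$ of $\sigma(S)/c(S)$, and write

$$\lambda^\star=\frac{\sigma(S^\star)}{c(S^\star)},\qquad f^\star=\sigma(S^\star),\qquad k^\star=\sum_{i\in S^\star}c_i.$$

Then $1\le f^\star\le n$ and $1/2\le\lambda^\star\le n/c_0$.

**Fact 1** (Perrault et al., 2020, Appendix A). *For any law of $(\mathbf W_t,\mathbf C_t)$,*
$$\lambda^\star B-n\le F_B^\star\le\lambda^\star(B+n+1).$$

### 2.3 Justification for the factor $1-1/e$

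Perrault et al. support this factor through a related problem with a cardinality constraint. We record a direct justification, which follows from known hardness of coverage. The proof is in Appendix A.

**Proposition 1.** *Fix $\theta>0$ and $0\le\beta<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy satisfies*
$$F_B(\pi)\ge(\alpha+\theta)F_B^\star-\mathrm{poly}(n)B^\beta$$
*for all $B\ge1$ and all IC instances with $c_0\ge1/2$.*

## 3 Lower bound for every policy

Suppose that one user is far more cost-effective than the others. If the advantage lies in the diffusion, finding that user can cost order $n^2$ in spread. If it lies in the price, the search can cost order $n\lambda^\star$.

**Theorem 1.** *Let $n\ge400$ and $\lambda\ge100$. There are a budget $B$ and a family of instances on $n$ nodes, all satisfying*
$$\lambda/4\le\lambda^\star\le\lambda,\qquad c_0=\min\{1,n/\lambda\},\qquad F_B^\star=\Omega(n(n+\lambda)),$$
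*such that every policy has $F_B(\pi)\le F_B^\star/4$ on some instance of the family. On that instance,*
$$R_{B,\varepsilon}(\pi)=\Omega\big(n(n+\lambda^\star)\big)\qquad\text{for all }0\le\varepsilon\le1/4.$$
*If $\lambda\ge n$, the instances are IC.*

The proof is in Appendix B. The rest of the paper shows that this initial search is essentially the only obstacle.

## 4 Algorithm for arbitrary diffusions with edge level feedback

### 4.1 Algorithm design

We first describe the idea informally. Suppose a seed's contribution exceeds its price by a small relative margin $x$. Testing a seed to that precision risks a loss proportional to $1/x$, which we cannot afford for every node.

Each greedy step therefore draws a random *markup* $\delta$, with $\mathbb P(\delta\le x)$ roughly proportional to $x$. It pays $1+\delta$ times the price and receives an exploration allowance proportional to $1/\delta$. The expected allowance is then only logarithmic.

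A node of $S^\star$ with margin $x$ is usually missed, which loses a fraction $x$ of its cost. With probability of order $x$, it is bought. In that case the greedy analysis gains a constant fraction of its cost, because the analysis keeps charging later steps for a node that is already paid for. The gain offsets the loss.

### 4.2 Greedy with random markups

Set
$$\eta=\frac1{2000n},\qquad\eta'=\frac{\eta}{3000},\qquad\alpha_q=1-(1-1/n)^q.$$

A *trial* uses $2n$ ordered *slots*. Slot $j$ has weight $w_j=(1-1/n)^{2n-j}$. With $h_j=\lfloor\log_2(2n-j+1)\rfloor$, its markup has the law

$$\mathbb P(\delta_j=2^h\eta)=\frac{2^h}{2^{h_j+1}-1},\qquad h=0,\dots,h_j.\tag{2}$$

Each slot keeps a virtual balance, measured in units of spread. The trial has an exchange rate $\lambda$ between cost and spread, a cap $H$, and a confidence parameter $L$. It lasts $T=m\ell$ rounds, divided into $m$ blocks of $\ell$ rounds.

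---

**Algorithm 1: TRIAL$(\lambda,H,\ell,m)$**

1. Independently for $j=1,\dots,2n$, draw a uniform node $i_j\in V$ and a markup $\delta_j$ from (2). Set all balances to zero.
2. For each block $b=1,\dots,m$:
   - Independently for each $j$, add a *grant* of $10H$ to the balance of slot $j$ with probability $\min\{1,\,1/(\delta_j(m-b+1))\}$.
   - In each round $t$ of the block, call a slot *on* if its balance is positive. Let $S_{t,j}$ be the set of nodes of the slots $1,\dots,j$ that are on, with $S_{t,0}=\emptyset$. Play $S_t=S_{t,2n}$. If $i_j\in S_{t,j}\setminus S_{t,j-1}$, slot $j$ *buys* $i_j$ and is debited $(1+\delta_j)\lambda C_{i_j,t}$.
   - At the end of the block, credit slot $j$ with $w_j(R_{b,j}-R_{b,j-1})$, where $R_{b,j}=\min\{H,\sum_{t\in b}\sigma_t(S_{t,j})\}$.
3. Return the score $Z$ in (3) and the uniform distribution $\mu$ on $S_1,\dots,S_T$.

*Safeguard.* As soon as the trial has spent more than $4mH/\lambda$, abort it and return $Z=-5mH$.

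---

Let $R_j=\sum_bR_{b,j}$. For $j\ge1$, let $K_j$ be the total real cost of the purchases of slot $j$. Let $K_0$ be the total fixed cost, and put $\delta_0=\eta$. The score is

$$
Z=\widetilde F-\lambda\widetilde K,\qquad
\widetilde F=(1-\eta')R_{2n}-\frac{nL}{\eta'},\qquad
\widetilde K=\sum_{j=0}^{2n}\left((1+\delta_j)K_j+\frac{2L}{\delta_j}\right).\tag{3}
$$

For a distribution $\mu$ on seed sets, define $\rho(\mu)=\mathbb E_\mu\sigma(S)/\mathbb E_\mu c(S)$. This ratio is at most $\lambda^\star$.

**Proposition 2.** *There is an absolute constant $A\ge1$ such that the following holds whenever*
$$H\ge2(n+\lambda)L,\qquad m\ge3n,\qquad e^L\ge3nm^4.\tag{4}$$

*(i) The trial spends at most $5mH/\lambda$. Its score is at most $mH$, and at most its reward minus $\lambda$ times its spending.*

*(ii) Outside an exceptional event of probability at most $3ne^{-L}$, a positive score implies*
$$\rho(\mu)\ge\lambda\left(1+\frac{Z}{mH}\right).$$

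*(iii) If $\lambda\le2\lambda^\star$ and $H/3000\le\ell f^\star\le H/4$, then for every integer $1\le q\le n$,*
$$\mathbb EZ\ge m\ell\left[(\alpha_q-40\eta)f^\star-\lambda\left(c_0+\frac qnk^\star\right)\right]-AnL^3H.$$

The proof is in Appendix C. The essential feature of (iii) is that its error term has neither a factor $\sqrt m$ nor a second factor $n$.

### 4.3 Learning the ratio

The exchange rate should be close to $\alpha\lambda^\star$, which is unknown. We first locate it within a constant factor, and then raise it whenever a trial certifies a better ratio. Between trials, the agent *replays* its current distribution, drawing a fresh seed set from it in each round.

Below, $A'$ is a sufficiently large absolute constant and $\gamma=1+1/6000$.

---

**Algorithm 2: BOIM-MARKUP** (stopped when the budget is exhausted)

**Phase 0.** Play $\emptyset$ until the spending reaches $L_0=4\log(2/\eta)$. If this takes $N_0$ rounds, set
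$$\hat c=L_0/N_0,\qquad L=\lceil A'\log(n/\hat c)\rceil,\qquad m_0=\lceil6000(A+1)nL^3\rceil.$$

**Phase 1.** Go through the rates $\lambda=(3n/\hat c)\,0.99^s$ for $s=0,1,\dots$. For each rate, set $H=2(n+\lambda)L$ and run TRIAL$(\lambda,H,\ell,m_0)$ $L$ times for each $\ell\in\{1,2,4,\dots\}$ with $\ell\le H$. Stop at the first positive score. Call its rate $\lambda_0$ and its distribution $\mu_0$. Let $M_0$ be the spending so far.

**Phase 2.** Set
$$H=2(n+2\lambda_0)L,\qquad\ell=\max\left\{1,\left\lfloor\frac{H}{480\lambda_0\hat c}\right\rfloor\right\},$$
$$m_r=\lceil m_0\gamma^r\rceil,\qquad B_r=\frac{100m_rH}{\lambda_0},\qquad M_{r+1}=M_r+B_r.$$
Let $\bar r$ be the first $r\ge0$ with $\gamma^{-r}\le\eta$ or $M_{r+1}>B$. In each epoch $r=0,\dots,\bar r-1$:

1. Run TRIAL$(\lambda_r,H,\ell,m_r)$, obtaining a score $Z_r$.
2. Replay $\mu_r$ until the cumulative spending exceeds $M_{r+1}$.
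3. If $Z_r>0$, let $\mu_{r+1}$ be the distribution of this trial, and set
$$\lambda_{r+1}=\min\left\{2\lambda_0,\ \lambda_r+\frac{\lambda_0Z_r}{m_rH}\right\}.$$
Otherwise set $(\lambda_{r+1},\mu_{r+1})=(\lambda_r,\mu_r)$.

Finally, replay $\mu_{\bar r}$ until the budget is exhausted.

---

One incremental graph search gives all the values $\sigma_t(S_{t,j})$, so a round takes $O(n+|E|)$ arithmetic operations. Within a block, each slot is on for an initial segment of rounds. A trial's distribution can therefore be stored in $O(nm)$ integers. Since $m=O(n^2L^3)$ and $L=O(\log(nt))$, the policy is efficient.

### 4.4 Regret bound for Algorithm 2

**Theorem 2.** *For every instance, every budget $B$ and every $\varepsilon\ge0$, Algorithm 2 satisfies*
$$R_{B,\varepsilon}(\pi)\le R_{B,0}(\pi)\le O\left(n(n+\lambda^\star)\log^7\frac n{c_0}\right).$$

The proof is in Appendix D. Together with Theorem 1, it determines the minimax regret in terms of $n$ and $\lambda^\star$, up to the logarithmic factor. Taking $\lambda=n/c_0$ in Theorem 1 gives the following statement within the original IC model.

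**Corollary 1.** *Let $n\ge400$, $c_0\in(0,1]$ and $\varepsilon\in[0,1/4]$. Over all budgets and all IC instances with $n$ nodes and mean fixed cost $c_0$, the minimax approximation regret lies between*
$$\Omega\left(\frac{n^2}{c_0}\right)\quad\text{and}\quad O\left(\frac{n^2}{c_0}\log^7\frac n{c_0}\right).$$
*This holds whether or not policies are required to be efficient.*

## 5 Discussion and future work

The gaps, the number of edges and the factor $\log B$ in (1) can all be removed, as can the loss $\varepsilon$. The term $n(n+\lambda^\star)$ cannot. Since the policy only reads spreads along a chain of subsets of its seeds, it also works with the pairwise influence feedback of Vaswani et al. (2017).

Our constants and logarithms are large, and we make no claim of practical performance. The guarantee concerns the benchmark $(1-1/e)F_B^\star$, which an optimistic policy may exceed by more than ours does on easy instances.

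Some refinements are not settled here. For $\lambda<n$, Theorem 1 uses dependent edges, so IC instances with a small ratio may be easier. For large $\lambda$, it uses unknown costs. Finally, our analysis does not allow an additional spending constraint in each round.

## A Proof of Proposition 1

We use Proposition 3.2 of Ezra et al. (2024), which extends Feige's theorem. Given an integer $k$ and a family $\mathcal A$ of subsets of a universe, let $f(S)$ be the fraction of the universe covered by $S\subseteq\mathcal A$. For every fixed $\xi\in(0,1/e)$, it is NP-hard to distinguish two cases:

- **Yes:** some $k$ sets cover the universe.
- **No:** every $S$ of size $xk$, with $x\le3$, has $f(S)\le1-e^{-x}+\xi$.

Duplicate all elements equally, until their number $Q$ is at least $(|\mathcal A|+1)/\xi$. Join each set to its elements by edges that are always live. Sets cost $1/k$, elements cost $1$, and the fixed cost is a rational number in $[e-2,e-2+\xi]$, with $\xi$ small.

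In the Yes case, $\lambda^\star\ge Q/(e-1+\xi)$.

In the No case, the tangent to $1-e^{-x}$ at $x=1$ gives $f(S)\le(x+e-2)/e+\xi$. This inequality is trivial for $x>3$. A seed set with $xk$ sets and $z$ elements thus has ratio at most
$$\frac{Q(x+c_0)/e+Q\xi+|\mathcal A|+z}{x+c_0+z}\le Q(1/e+4\xi).$$

Since $\alpha/(e-1)=1/e$, we have $(\alpha+\theta)/(e-1+\xi)>1/e+4\xi$ for small enough $\xi$. By Fact 1, for a sufficiently large polynomial budget $B$, the assumed guarantee separates the values of $F_B(\pi)$ in the two cases by $\Omega_\theta(QB)$. A run has at most $2B+1$ rounds and reward at most $2nB$. Polynomially many simulations therefore distinguish the cases. ∎

## B Proof of Theorem 1

Take $K=\lfloor n/2\rfloor$ *candidates*, each with an edge to every one of the other $n-K$ nodes. There are no further edges. The fixed cost is deterministic and equals $c=\min\{1,n/\lambda\}$. There is one instance for each candidate $i$, and we bound the average of $F_B(\pi)$ over these instances.

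### B.1 Unknown costs: $\lambda\ge100n$

All edges are always live. In the *null* instance, all seed costs are independent Bernoulli$(100c)$ variables. Instance $i$ differs only in that candidate $i$ costs zero. Its ratio $\lambda^\star$ lies in $[\lambda/2,\lambda]$.

Take $B=K/100\ge2$. Playing $\{i\}$ in every round gives
$$F_B^\star\ge\frac n2\lfloor B/c\rfloor\ge\frac{\lambda B}4=\Omega(n(n+\lambda)).$$

In the null instance, each round with a nonempty seed set has a positive seed cost with probability at least $100c$. At most $B+1$ rounds up to $\tau_B$ have a positive seed cost. The expected number of nonempty rounds is thus at most $(B+1)/(100c)$, and the expected reward is at most $\lambda B/50$.

Couple all instances by sharing the policy's randomness and the unchanged costs. We claim that at most $B+1$ instances receive a reward different from the null reward.

- Suppose the null run ends with spending at most $B+1$. Then at most $B+1$ candidates ever charged a positive price. For every other $i$, the run is unchanged.
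- Suppose it ends with spending above $B+1$. At most $B$ candidates charged a positive price before the last round. For every other $i$, the run is unchanged until that round. It also ends there, since its spending falls by at most one.

Every run has reward at most $nB/c=\lambda B$. The average value is therefore at most
$$\frac{\lambda B}{50}+\frac{B+1}{K}\lambda B\le\frac{\lambda B}{25}<\frac14\cdot\frac{\lambda B}4.$$

### B.2 Unknown diffusion: $\lambda<100n$

Every seed has deterministic cost $c$. Put $p=\min\{1,\lambda/n\}$, so that $pn/c=\lambda$ and $1/c\le\lambda/100$.

In the null instance no edge is live. In instance $i$, the edges leaving $i$ are all live with probability $p$, and otherwise none is. All other edges remain dead. This instance is IC when $p=1$, and
$$\lambda/4\le\lambda^\star\le\frac1c+\frac{pn}{2c}\le\lambda.$$

Take $B=cK/(100p)\ge2c$. Playing $\{i\}$ gives
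$$F_B^\star\ge\frac{pn}2\left\lfloor\frac B{2c}\right\rfloor\ge\frac{\lambda B}8=\frac{nK}{800}=\Omega(n(n+\lambda)).$$

Call a round before $\tau_B$ a *hit* if $i$ is seeded and its edges are live. Until the first hit, the run agrees with the null run. Any run buys at most $B/c$ seeds before $\tau_B$. Hence the probability of a hit, averaged over $i$, is at most $pB/(cK)=1/100$.

Given a first hit, the expected total number of hits is at most $1+pB/c\le2pB/c$. Each hit adds at most $n$ to the reward from the seeds themselves. The average value is at most
$$\frac Bc+\frac n{100}\cdot\frac{2pB}c\le\frac{3\lambda B}{100}<\frac14\cdot\frac{\lambda B}8.$$

In both constructions, some instance has $F_B(\pi)\le F_B^\star/4$. For $\varepsilon\le1/4$, its regret is at least $(\alpha-1/2)F_B^\star$. ∎

## C Proof of Proposition 2

### C.1 Preliminaries

We use a standard martingale form of the Chernoff bound.

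**Fact 2.** *Let $X_1,\dots,X_T\in[0,1]$ be adapted, with conditional means $\bar X_t$ given the past, and let $0<\delta\le1$. Each of the inequalities*
$$\sum_tX_t\le(1+\delta)\sum_t\bar X_t+\frac L\delta,\qquad\sum_t\bar X_t\le(1+\delta)\sum_tX_t+\frac{2L}\delta$$
*fails with probability at most $e^{-L}$.*

To see this, apply Markov's inequality to the supermartingale $\exp(\theta\sum X_t-(e^\theta-1)\sum\bar X_t)$ with $\theta=\pm\delta$. Then use $e^\delta-1\le\delta(1+\delta)$ and $1-e^{-\delta}\ge\delta/(1+\delta)$.

Unless stated otherwise, we analyze the trial without its safeguard. In that version, **no slot affects an earlier slot**. A slot is debited only when its balance is positive, and by at most $2\lambda\le H$ per round. All balances therefore stay above $-H$.

Let $U_j$ be the final balance of slot $j$, and let
$$\bar\delta_j=2^{h_j}\eta\le(2n-j+1)\eta$$
be its largest possible markup. By (2),
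$$\sum_{j=1}^{2n}\mathbb E\frac1{\delta_j}\le\sum_{j=1}^{2n}\frac{h_j+1}{\eta(2n-j+1)}=O(nL^2).\tag{5}$$
The total $Y$ of all grants thus satisfies
$$\mathbb EY\le10H(1+\log m)\sum_{j=1}^{2n}\mathbb E\frac1{\delta_j}=O(nL^3H).\tag{6}$$

### C.2 A single slot

The next lemma shows that a slot can miss a large gain only if it is often on. The count of good starting times in Step 2 is inspired by the cycle lemma of Dvoretzky and Motzkin (1947).

**Lemma 1.** *Fix $j$. Condition on all outcomes $(\mathbf W_t,\mathbf C_t)$, on the randomness of the earlier slots, and on $i_j=i$. Put*
$$y_b=\lambda\sum_{t\in b}C_{i,t}\,\mathbb I\{i\notin S_{t,j-1}\}.$$
*Let $x_b\ge0$ be fixed numbers such that slot $j$ is credited at least $x_b$ if it is on throughout block $b$. Suppose that, for some $u\in[0,H]$ and every interval $I$ of blocks,*
$$\sum_{b\in I}x_b\le u|I|+H,\qquad\sum_{b\in I}y_b\le u|I|+H.\tag{7}$$
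*Let $N_j$ be the number of blocks throughout which the slot is on. Then*
$$\mathbb EU_j\ge\sum_b\big(x_b-(1+\eta)y_b\big)-8u\bar\delta_j\,\mathbb EN_j-6(h_j+2)H.$$

*Proof.* Define the nonincreasing function
$$\Gamma(\delta)=\max_{0\le a\le m}\sum_{b>a}\big(x_b-(1+\delta)y_b\big).$$
For Steps 1–3, condition also on $\delta_j=\delta$. For $0\le b\le m$, put
$$G_b=\sum_{b'\le b}\big(x_{b'}-(1+\delta)y_{b'}\big),\qquad\underline G_b=\min_{b\le b'\le m}G_{b'}.$$
Then $\Gamma(\delta)=G_m-\underline G_0$.

Call $b$ *good* if $G_b-\underline G_b\le4H$. This property does not depend on the grants of slot $j$. Let $s$ be the first good $b<m$ such that the slot receives a grant in block $b+1$. Set $s=m$ if there is none.

*Step 1: the slot stays on after block $s$.* Suppose $s<m$. The grant raises the balance to at least $9H$. By (7), the debit in any block is at most $2(u+H)\le4H$. By induction on $b\ge s$, the slot enters the rounds of block $b+1$ with balance at least $9H+G_b-G_s\ge5H$, and stays on throughout that block. Including the case $s=m$, we get
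$$N_j\ge m-s,\qquad U_j\ge G_m-G_s-H.\tag{8}$$

*Step 2: little is missed before $s$.* Let $Q$ be the number of good indices below $s$. The sequence $\underline G$ increases from $b$ to $b+1$ only if $G_b=\underline G_b$. In that case $b$ is good, and the increase is at most $x_{b+1}$.

Split the good indices below $s$ into maximal intervals. By (7), an interval $I$ contributes at most $u|I|+H$ to $\underline G_s-\underline G_0$.

Suppose that $I$ starts at $a\ge1$ and contributes a positive amount. It then contains some $b$ with $G_b=\underline G_b$. The index $a-1$ is not good, so the minimum defining $\underline G_{a-1}$ is attained in $[a,b]$. Hence
$$4H<G_{a-1}-\underline G_{a-1}\le2\sum_{b'=a}^by_{b'}\le2(u|I|+H).$$
Thus $H<u|I|$, and $I$ contributes at most $2u|I|$.

At most one interval starts at $0$. It follows that $\underline G_s-\underline G_0\le2uQ+H$. Since $s$ is good,
$$G_m-G_s\ge\Gamma(\delta)-2uQ-5H.\tag{9}$$

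*Step 3: the grant schedule.* Put $\phi_b=\min\{1,1/(\delta(m-b))\}$ and $\nu(\delta)=\mathbb E[m-s\mid\delta]$. For $b<m$ we have $1-\phi_b\le\delta\phi_b(m-b)$. With sums over good $b<m$,
$$\mathbb E[Q\mid\delta]=\sum_b\mathbb P(s\ge b\mid\delta)(1-\phi_b)\le\delta\sum_b\mathbb P(s\ge b\mid\delta)\phi_b(m-b)=\delta\nu(\delta).$$
Combining this with (8) and (9) gives
$$\mathbb E[U_j\mid\delta]\ge\Gamma(\delta)-2u\delta\nu(\delta)-6H.\tag{10}$$
Taking $a=s$ in the definition of $\Gamma(2\delta)$ and using (7), we also have
$$\Gamma(2\delta)\ge G_m-G_s-u\delta(m-s)-H.$$
Taking expectations and using (9) again,
$$\Gamma(\delta)-\Gamma(2\delta)\le3u\delta\nu(\delta)+6H.\tag{11}$$

*Step 4: averaging over the markup.* By (2), $\delta\le2\bar\delta_j\,\mathbb P(\delta_j=\delta)$ for each possible markup. By (8), $\mathbb E\nu(\delta_j)\le\mathbb EN_j$. Summing (11) over $\delta=\eta,2\eta,4\eta,\dots,\bar\delta_j$ gives
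$$\Gamma(\eta)-\Gamma(2\bar\delta_j)\le6u\bar\delta_j\,\mathbb EN_j+6(h_j+1)H.$$
Averaging (10) gives
$$\mathbb EU_j\ge\Gamma(2\bar\delta_j)-2u\bar\delta_j\,\mathbb EN_j-6H.$$
The lemma follows because $\Gamma(\eta)\ge\sum_b(x_b-(1+\eta)y_b)$. ∎

### C.3 Main proof of Proposition 2

**Part (i).** With the safeguard, the spending is at most $4mH/\lambda+n+1\le5mH/\lambda$. This proves all the claims for an aborted trial. For a completed trial, $\widetilde F\le R_{2n}$, which is at most $mH$ and at most the reward. Moreover, $\widetilde K$ is at least the spending.

**Part (ii).** Condition on the randomness of the slots. Apply Fact 2 to the variables $\sigma_t(S_t)/n$ with parameter $\eta'$, and to the summands of each $K_j$ with parameter $\delta_j$. Except with probability $(2n+2)e^{-L}\le3ne^{-L}$,
$$\sum_t\sigma(S_t)\ge\widetilde F,\qquad\sum_tc(S_t)\le\widetilde K.$$
A positive score means that the trial was completed and that $\lambda\widetilde K<\widetilde F\le mH$. Therefore
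$$\rho(\mu)\ge\lambda+Z/\widetilde K\ge\lambda\big(1+Z/(mH)\big).$$

**Part (iii).** We proceed in six steps.

*Step 1: splitting the optimum.* Order the nodes of $S^\star$. For $i\in S^\star$, put
$$X_{i,t}=\sigma_t(S^\star_{\le i})-\sigma_t(S^\star_{<i}),\qquad v_i=\mathbb EX_{i,t}.$$
Then $\sum_iv_i=f^\star$. By submodularity and the optimality of $S^\star$,
$$v_i\ge\sigma(S^\star)-\sigma(S^\star\setminus\{i\})\ge\lambda^\star c_i\ge\lambda c_i/2.\tag{12}$$

Let $\mathcal E$ be the event that both of the following hold:

- Every block satisfies $\sum_{t\in b}\sigma_t(S^\star)\le H$.
- For every $i\in S^\star$ and every interval $I$ of blocks, the sums of $X_{i,t}$ and of $\lambda C_{i,t}$ over the rounds of $I$ are each at most $4\ell v_i|I|+H$.

This event depends only on the outcomes. Fact 2 with $\delta=1$, together with (4), (12) and $\ell f^\star\le H/4$, gives
$$\mathbb P(\mathcal E^c)\le3nm^2e^{-L}\le m^{-2}.$$

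Put $\xi_i=\mathbb E[\mathbb I_{\mathcal E^c}\sum_tX_{i,t}]$. The second moment of $\sum_t\sigma_t(S^\star)$ is at most $(Tf^\star)^2+nTf^\star\le(mH)^2$. By Cauchy–Schwarz, $\sum_i\xi_i\le H$.

*Step 2: the distorted objective.* Since $w_{j-1}=w_j(1-1/n)$, $w_{2n}=1$ and $R_0=0$, telescoping $w_jR_j$ gives
$$\Phi:=R_{2n}-\lambda\sum_{j\ge1}(1+\delta_j)K_j=\sum_{j\ge1}\left(U_j+\frac{w_j}nR_{j-1}\right)-Y.\tag{13}$$

For $i\in S^\star$, define
$$a_{b,i,j}=\min\left\{H-R_{b,j-1},\ \sum_{t\in b}\big[\sigma_t(S_{t,j-1}\cup S^\star_{\le i})-\sigma_t(S_{t,j-1}\cup S^\star_{<i})\big]\right\},$$
$$r_{i,j}=\sum_tX_{i,t}-\sum_ba_{b,i,j}.$$

Submodularity has two consequences. First, $a_{b,i,j}\le\sum_{t\in b}X_{i,t}$, so $r_{i,j}\ge0$. Second, if $i_j=i$ and slot $j$ is on throughout block $b$, its credit is at least $w_ja_{b,i,j}$.

Telescoping over $i$ and using monotonicity,
$$\sum_{i\in S^\star}a_{b,i,j}\ge\min\Big\{H,\sum_{t\in b}\sigma_t(S^\star)\Big\}-R_{b,j-1}.$$
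Thus $\sum_ir_{i,j}\le R_{j-1}$ on $\mathcal E$.

Define
$$\beta_{i,j}=\mathbb E\big[\mathbb I_{\mathcal E}\,(U_j+H+w_jr_{i,j})\mid i_j=i\big]\ge0.$$
The node $i_j$ is uniform and independent of $\mathcal E$ and $r_{i,j}$. Since $U_j+H\ge0$, (13) yields
$$\mathbb E\Phi\ge\sum_{i\in S^\star}\frac1n\sum_{j=1}^{2n}\beta_{i,j}-2nH-\mathbb EY.\tag{14}$$

*Step 3: applying Lemma 1.* Fix $i\in S^\star$. Let $P_j$ be the fraction of rounds in which $i\in S_{t,j}$, and put $p_j=\mathbb EP_j$. Then $0=p_0\le p_1\le\dots\le p_{2n}\le1$.

The variable $P_{j-1}$ is independent of $i_j$, and $P_j=P_{j-1}$ unless $i_j=i$. Hence
$$\mathbb E[\ell N_j\mid i_j=i]\le T\,\mathbb E[P_j\mid i_j=i]=T\big(p_{j-1}+n(p_j-p_{j-1})\big).$$
Since $S_{t,j-1}$ is determined before round $t$,
$$\mathbb E\sum_tC_{i,t}\,\mathbb I\{i\notin S_{t,j-1}\}=Tc_i(1-p_{j-1}).$$

On $\mathcal E$, Lemma 1 applies with $x_b=w_ja_{b,i,j}$ and $u=4\ell v_i\le H$. Dropping $\mathbb I_{\mathcal E}$ from the subtracted terms, we obtain
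$$
\begin{aligned}
\beta_{i,j}\ge{}&T\Big[w_jv_i-(1+\eta)\lambda c_i(1-p_{j-1})-32v_i\bar\delta_j\big(p_{j-1}+n(p_j-p_{j-1})\big)\Big]\\
&-\xi_i-O(HL).
\end{aligned}\tag{15}
$$

*Step 4: earlier purchases pay for the errors.* Let $J$ consist of the last $z\le2n$ slots, and put $\Pi=\frac1n\sum_{j\in J}p_{j-1}\in[0,2]$. We have $\frac1n\sum_{j\in J}w_j=\alpha_z$.

Using $\bar\delta_j\le(2n-j+1)\eta$ and summation by parts,
$$\frac1n\sum_{j\in J}\bar\delta_jp_{j-1}\le2n\eta\Pi,\qquad\sum_{j\in J}\bar\delta_j(p_j-p_{j-1})\le\eta\sum_{j\in J}p_j\le n\eta\Pi+\eta.$$
Note that $96n\eta=0.048$, and that $\eta\lambda c_iz/n\le4\eta v_i$ by (12). Sum (15) over $J$, and use $\beta_{i,j}\ge0$ for the other slots:
$$
\frac1n\sum_{j=1}^{2n}\beta_{i,j}\ge T\left[(\alpha_z-36\eta)v_i-\frac zn\lambda c_i+(\lambda c_i-0.048v_i)\Pi\right]-2\xi_i-O(HL).\tag{16}
$$

We choose $z$ separately for each $i$.

- If $\lambda c_i\ge0.048v_i$, take $z=q$ and discard the term containing $\Pi$.
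- Otherwise take $z=2n$ and use $\Pi\le2$. The bracket is then at least $(\alpha_{2n}-0.096-36\eta)v_i$. Here $\alpha_{2n}-0.096\ge1-e^{-2}-0.096>3/4\ge\alpha_q$.

In both cases the bracket is at least $(\alpha_q-36\eta)v_i-\lambda c_iq/n$. Substituting in (14) and using (6),
$$\mathbb E\Phi\ge T\left[(\alpha_q-36\eta)f^\star-\frac qn\lambda k^\star\right]-O(nL^3H).$$

*Step 5: passing to the score.* By (3),
$$Z=\Phi-\eta'R_{2n}-\lambda(1+\eta)K_0-\frac{nL}{\eta'}-2\lambda L\sum_{j=0}^{2n}\frac1{\delta_j}.$$
The hypotheses give
$$\eta'R_{2n}\le\eta'mH\le\eta Tf^\star,\qquad\lambda(1+\eta)\mathbb EK_0\le T\lambda c_0+2\eta Tf^\star.$$
By (4) and (5), the last two terms in the expression for $Z$ have expectation $O(nL^2H)$. This proves (iii) without the safeguard.

*Step 6: restoring the safeguard.* The credits sum to at most $mH$, and the balances stay above $-H$. Hence
$$\lambda\sum_{j\ge1}K_j\le Y+mH+2nH.$$
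Except with probability $e^{-L}$, Fact 2 gives $\lambda K_0\le4Tf^\star+\lambda L\le mH+H$. In that case $\lambda$ times the total spending is at most $Y+3mH$. By Markov's inequality,
$$\mathbb P(\text{abort})\le\frac{\mathbb EY}{mH}+e^{-L}.$$
Aborting lowers the score by at most $6mH$. By (4) and (6), it lowers $\mathbb EZ$ by $O(nL^3H)$. ∎

## D Proof of Theorem 2

We have $\hat c\le1$, and every trial has $m_0\le m\le2m_0/\eta=O(n^2L^3)$. Thus (4) holds in every trial when $A'$ is large enough. For the analysis, let Phases 0 and 1 continue even if the budget is exhausted.

### D.1 Phases 0 and 1

If $\hat c>3c_0$, the first $\lfloor L_0/(3c_0)\rfloor$ fixed costs sum to at least $L_0$. If $\hat c<c_0/3$, the first $\lfloor3L_0/c_0\rfloor$ sum to less than $L_0$. By Fact 2 with $\delta=1$, each event has probability at most $e^{-L_0/4}=\eta/2$.

Condition on a value $\hat c\in[c_0/3,3c_0]$. Then $L=O(\log(n/c_0))$, and the first rate in Phase 1 is at least $\lambda^\star$.

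Set $\theta=0.6$ if $k^\star\le19c_0$, and $\theta=0.7$ otherwise. The sequence of rates contains some $\lambda\in(0.99\,\theta\lambda^\star,\theta\lambda^\star]$. For that rate, one of the block lengths satisfies $H/8<\ell f^\star\le H/4$. We apply Proposition 2(iii) to these parameters, noting that $40\eta\le0.01$.

- If $k^\star\le19c_0$, take $q=n$. The bracket in (iii) is at least $(\alpha-0.61)f^\star\ge0.015f^\star$.
- Otherwise take $q=\lfloor n/2\rfloor$, so that $x=q/n\in[1/3,1/2]$. The bracket is at least
$$\left(1-e^{-x}-0.01-0.7\Big(x+\frac{1-x}{20}\Big)\right)f^\star\ge0.015f^\star.$$
By concavity, it suffices to check this last inequality at the two endpoints.

In both cases,
$$\mathbb EZ\ge m_0H\left(\frac{0.015}8-\frac1{6000}\right)\ge\frac{m_0H}{1000}.$$
Since $Z\le m_0H$, each such trial has a positive score with probability at least $1/1000$. All $L$ repetitions fail with probability at most $e^{-L/1000}\le\eta$.

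There are $O(L^3)$ trials up to and including this rate. For large $A'$, the probability that any of them is exceptional in the sense of Proposition 2(ii) is at most $\eta$. Each spends at most $5m_0H/\lambda=O(nL^4(1+n/\lambda^\star))$.

Consequently, on an event $\mathcal G$ of probability at least $1-3\eta$,
$$
\frac{c_0}3\le\hat c\le3c_0,\qquad0.99\,\theta\lambda^\star\le\lambda_0\le\rho(\mu_0)\le\lambda^\star,\qquad\lambda^\star M_0=O\big(n(n+\lambda^\star)L^7\big).\tag{17}
$$

### D.2 Phase 2

Condition on a history of Phases 0 and 1 that belongs to $\mathcal G$. We claim that the expected reward of Phase 2, including round $\tau_B$, is at least
$$(\alpha+10\eta)\lambda^\star(B-M_0)-O\big(n(n+\lambda^\star)L^5\big).\tag{18}$$
This is trivial if $M_0>B$, so assume $M_0\le B$. The quantities $H,\ell,m_r,B_r,M_r$ and $\bar r=O(\log n)$ are now deterministic. Also $\lambda^\star\le2\lambda_0$ and $\lambda_0\le\lambda_r\le2\lambda^\star$.

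*Accuracy of the rates.* Suppose that trial $r$ is not exceptional and that $Z_r>0$. Proposition 2(ii) gives
$$\lambda_r+\frac{\lambda_0Z_r}{m_rH}\le\rho(\mu_{r+1})\le2\lambda_0.\tag{19}$$
Thus $\lambda_r\le\rho(\mu_r)$ for all $r$, unless some trial is exceptional. The latter has probability at most $3n\bar re^{-L}\le\eta/2$. Therefore
$$\mathbb E\big(\lambda_r-\rho(\mu_r)\big)^+\le\eta\lambda^\star.\tag{20}$$

*Value of a replay.* By Wald's identity, the conditional expected reward of a replay of $\mu$ equals $\rho(\mu)$ times its conditional expected spending.

Trial $r$ spends some amount $K^{(r)}\le B_r/20$. Epoch $r$ starts with cumulative spending at most $M_r+n+1$, and $n+1\le B_r/100$. The trial therefore ends within the budget, and the replay spends at least $B_r-K^{(r)}-(n+1)$. Likewise, the final replay spends at least $B-M_{\bar r}-(n+1)$.

**Case 1: $k^\star>19c_0$.** By (17) and (20), $\mathbb E\rho(\mu_r)\ge(0.693-\eta)\lambda^\star$. The replays alone earn at least
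$$0.95(0.693-\eta)\lambda^\star(B-M_0)-(\bar r+1)\lambda^\star(n+1).$$
Since $0.95(0.693-\eta)>0.65>\alpha+10\eta$, this proves (18).

**Case 2: $k^\star\le19c_0$.** Here $f^\star\le20\lambda^\star c_0\le120\lambda_0\hat c$. Together with $f^\star\le n\le H/4$, this gives $\ell f^\star\le H/4$. Moreover, $\ell\ge H/(960\lambda_0\hat c)$. Hence
$$\frac1{3000}\le\kappa:=\frac{\lambda_0\ell\,c(S^\star)}H\le\frac{\ell f^\star}H\le\frac14,$$
and Proposition 2(iii) applies to every trial of Phase 2.

For $n\ge2$,
$$\alpha_n\ge1-e^{-1-1/(2n)}\ge\alpha+0.16/n=\alpha+320\eta.$$
Put
$$\lambda^\circ=(\alpha+280\eta)\lambda^\star,\qquad e_r=\mathbb E[\lambda^\circ-\lambda_r],\qquad D=AnL^3H.$$
The errors $e_r$ may have either sign. Taking $q=n$ in (iii) and averaging over $\lambda_r$, we get
$$\mathbb EZ_r\ge\frac{\kappa m_rH}{\lambda_0}e_r-D=\frac{\kappa B_r}{100}e_r-D.\tag{21}$$

By (19), the minimum in the update of $\lambda_r$ has no effect unless trial $r$ is exceptional. Since $Z_r\le m_rH$,
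$$\lambda_{r+1}\ge\lambda_r+\frac{\lambda_0Z_r}{m_rH}-\lambda_0\,\mathbb I\{\text{trial }r\text{ is exceptional}\}.$$
The exceptional probability is at most $1/m_r$ by (4), and $D+H\le m_0H/6000$. With (21), this gives
$$e_{r+1}\le(1-\kappa)e_r+\frac{\lambda^\star\gamma^{-r}}{6000}.$$
We have $e_0\le\lambda^\star$ and $1-\kappa+1/6000\le\gamma^{-1}$. By induction, for $r\le\bar r$,
$$e_r\le\lambda^\star\gamma^{-r},\qquad\text{and hence}\qquad e_rB_r\le400m_0H.\tag{22}$$

By Proposition 2(i), trial $r$ earns at least $Z_r+\lambda_rK^{(r)}$. Adding its replay and using (20)–(22), the expected reward of epoch $r$ is at least
$$
\begin{aligned}
&\mathbb E[Z_r+\lambda_rB_r]-\eta\lambda^\star B_r-\lambda^\star(n+1)\\
&\qquad\ge(\lambda^\circ-\eta\lambda^\star)B_r-\left(1-\frac\kappa{100}\right)e_rB_r-D-\lambda^\star(n+1)\\
&\qquad\ge(\lambda^\circ-\eta\lambda^\star)B_r-O(m_0H).
\end{aligned}
$$

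The final replay earns at least
$$(\lambda^\circ-\eta\lambda^\star-e_{\bar r})(B-M_{\bar r})-\lambda^\star(n+1).$$
By the definition of $\bar r$, either $\gamma^{-\bar r}\le\eta$ or $B-M_{\bar r}<B_{\bar r}$. In both cases, (22) bounds this reward below by
$$(\lambda^\circ-2\eta\lambda^\star)(B-M_{\bar r})-O(m_0H).$$
Summing over the epochs proves (18), since $m_0H=O(n(n+\lambda^\star)L^4)$ and $\bar r=O(L)$.

### D.3 Conclusion

Rewards are nonnegative outside $\mathcal G$, and removing round $\tau_B$ loses at most $n$. By (17) and (18),
$$F_B(\pi)\ge(1-3\eta)(\alpha+10\eta)\lambda^\star B-O\left(n(n+\lambda^\star)\log^7\frac n{c_0}\right).$$
The coefficient of $\lambda^\star B$ is at least $\alpha$. Fact 1 gives $F_B^\star\le\lambda^\star B+\lambda^\star(n+1)$, and the theorem follows. ∎
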